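# Mismatched Posteriors and Relative Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Verdú showed that, in Gaussian noise, $D(P\|Q)$ is half the integral over signal-to-noise ratio (SNR) of the mean-square gap between the conditional means computed from a true prior $P$ and an assumed prior $Q$. We show that relative entropy controls the whole posterior distribution, and that the noise need not be Gaussian. For arbitrary $P\ll Q$ on $\mathbb R^n$, half the integrated mean-square 1-Wasserstein distance between the two posteriors is at most $Cn\log(2n)\,D(P\|Q)$ if the noise is log-concave and sub-Gaussian, or if its score is Lipschitz and dissipative. Here $C$ depends only on the constants in those conditions. Among log-concave noises, and among noises with Lipschitz score, the respective growth condition is also necessary. For standard Gaussian noise the factor improves to $4n$, and linear growth in $n$ is unavoidable. For Lipschitz dissipative scores we also obtain reverse inequalities, including a two-sided bound that reduces to Verdú's identity when the noise is standard Gaussian.**

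***Index Terms*—Log-concave noise, mismatched estimation, posterior distribution, relative entropy, square functions, Wasserstein distance.**

## I. Introduction

Relative entropy acquired an estimation-theoretic meaning in [1]. Let $X\sim P$ be observed as $\sqrt\gamma X+N$, with $N$ standard Gaussian and independent of $X$. Let $\mathsf{mse}_Q(\gamma)$ be the mean-square error (MSE) of the conditional mean computed as if $X\sim Q$, and let $\mathsf{mmse}=\mathsf{mse}_P$. For distributions with finite second moments, Verdú proved [1, Th. 1] that, in nats,

$$D(P\|Q)=\frac12\int_0^\infty \big(\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)\big)\,d\gamma. \tag{1}$$

This contains the I-MMSE relationship of [2].

Formula (1) has been carried over to continuous-time Gaussian channels [3]. Its differential form has been established on $\mathbb R^n$, also for power divergences, under a fourth-moment assumption [4]. Analogues with losses tailored to the channel are known for Poisson channels [5], Lévy channels [6] and Poissonized discrete memoryless channels [7]; see also [8]. These identities leave two questions open.

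The first is how much of the posterior is controlled by relative entropy. Formula (1) involves only the conditional mean, and two posteriors with the same mean can lead to very different decisions. Wasserstein stability bounds for posteriors are known [9], [10], but they concern a fixed observation and their constants depend on it.

The second is what remains of (1) when the loss is kept quadratic and the additive noise is not Gaussian. The SNR-derivative of an information measure is then a correlation between an estimation error and a score error [11], [12]. It is no longer a square, and a lower-SNR observation need not be a degraded version of a higher-SNR one.

We address both questions with one inequality, which bounds the integrated squared Wasserstein distance between the true and mismatched posteriors by a multiple of $D(P\|Q)$. Beyond $P\ll Q$, it assumes nothing about the priors. Within two families of noise, the log-concave densities and the densities with Lipschitz score, we determine exactly when it holds. To our knowledge, it is new even for scalar Gaussian noise.

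The linearized inequality is an analogue of Wilson's intrinsic square function estimate [13] for an arbitrary probability measure. The nondoubling Littlewood–Paley theory of [14] requires a growth condition on the measure, which is not available here. We use the classical almost-orthogonality method [15, Ch. VII], with a weight constructed from a second observation.

Section II states the inequality and its converse, which are proved in Sections III and IV. Section V derives reverse inequalities for Lipschitz dissipative scores and recovers (1). Section VI treats repeated observations of a bounded input, and Section VII finds the order of the best constant in Gaussian noise.

## II. New Bound

Throughout, $P\ll Q$ are probability measures on $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm. We observe $Y=\sqrt\gamma X+N$, where $N$ has density $f$ and is independent of $X$. The posterior under $Q$ is

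$$dQ^y(x)=\frac{f(y-\sqrt\gamma x)\,dQ(x)}{\int f(y-\sqrt\gamma x')\,dQ(x')}, \tag{2}$$

and $P^y$ is defined likewise. Their 1-Wasserstein distance is

$$W_1(P^y,Q^y)=\sup_g\int g\,d(P^y-Q^y), \tag{3}$$

where, here and below, $g$ ranges over the 1-Lipschitz real functions on $\mathbb R^n$. With outer expectations taken under $X\sim P$, define

$$\mathcal E(P\|Q)=\frac12\int_0^\infty \mathsf E\,\big|\mathsf E_P[X|Y]-\mathsf E_Q[X|Y]\big|^2\,d\gamma, \tag{4}$$

$$\mathcal W(P\|Q)=\frac12\int_0^\infty \mathsf E\,W_1^2(P^Y,Q^Y)\,d\gamma. \tag{5}$$

By orthogonality, the integrand in (4) equals $\mathsf{mse}_Q-\mathsf{mmse}$ whenever the latter term is finite. Restricting (3) to linear functions shows that $\mathcal E\le\mathcal W$.

In both families of noise that we consider, a version of the density attains its maximum.¹ Shifting the noise does not affect (4) or (5), so we write

$$f=f(0)e^{-V},\qquad V\ge V(0)=0. \tag{6}$$

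Each family comes with a growth condition, in which $a>0$ and $b\ge0$.

- *Type A (log-concave).* The function $V:\mathbb R^n\to[0,\infty]$ is convex. The growth condition, which is equivalent to sub-Gaussianity,² is
$$V(v)\ge a|v|^2-bn\quad\text{for all }v. \tag{7}$$
- *Type B (Lipschitz score).* The function $V$ is finite and $\nabla V$ is $L$-Lipschitz. The growth condition is dissipativity:
$$v\cdot\nabla V(v)\ge a|v|^2-bn\quad\text{for all }v. \tag{8}$$

We call the noise *admissible* if it is of one of these types and satisfies the corresponding growth condition. Its density then has Gaussian decay (see (16)), so all posteriors have moments of every order.

**Theorem 1:** For admissible noise and all $P\ll Q$,

$$\mathcal E(P\|Q)\le\mathcal W(P\|Q)\le K\,D(P\|Q),\qquad K=Cn\log(2n), \tag{9}$$

where $C$ depends only on $a$, $b$ and, for type B, on $L$.

**Theorem 2:** If the noise is of type A or B but is not admissible, then $\mathcal E(P\|Q)/D(P\|Q)$ is unbounded, even when $P$ is a point mass and $Q$ has two atoms.

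Thus, within either family, relative entropy controls the posterior exactly when it controls the conditional mean, and this happens exactly when the noise is admissible.

The constants $a,b,L$ do not depend on $n$ for uniform noise on a convex body of diameter at most $\sqrt n$. The same holds for independent components with a common admissible law, such as a density proportional to $e^{-|v|^p}$ with $p\ge2$, or Gaussian noise plus independent bounded interference. The last example can be multimodal.

The distance $W_1$ cannot be replaced by $W_p$ with $p>1$. In scalar Gaussian noise, let $Q$ be uniform on $\{0,1\}$ and let $P(\{1\})=\frac12+\epsilon$. Then $W_p^2(P^y,Q^y)$ is of order $\epsilon^{2/p}$, whereas $D(P\|Q)$ is of order $\epsilon^2$.

Theorem 1 also covers nonquadratic losses. Let $\ell(x,u)$ have at most polynomial growth in $x$. Suppose that it is differentiable and $\alpha$-strongly convex in the action $u\in\mathbb R^m$, and that $\nabla_u\ell$ is $M$-Lipschitz in $x$. At the action that is optimal for $Q^y$, the gradient of the true posterior risk has norm at most $MW_1(P^y,Q^y)$. By strong convexity, the excess posterior risk is at most $M^2W_1^2/(2\alpha)$. Hence, for admissible noise,

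$$\int_0^\infty\big(\mathsf{risk}_Q(\gamma)-\mathsf{risk}_P(\gamma)\big)\,d\gamma\le\frac{M^2K}{\alpha}\,D(P\|Q). \tag{10}$$

Likewise, averaging (9) over $P=P_{X|Z}$ with $Q=P_X$, where $N$ is independent of $(X,Z)$, bounds the effect of side information:

$$\frac12\int_0^\infty\mathsf E\,W_1^2(P_{X|Y,Z},P_{X|Y})\,d\gamma\le K\,I(X;Z). \tag{11}$$

¹ For type A, take the upper semicontinuous version. For type B, Jensen's inequality shows that the average of $f$ over the unit ball around $v$ is at least $e^{-L/2}f(v)$, so $f$ vanishes at infinity.

² Clearly (7) gives $\mathsf Ee^{t|N|^2}<\infty$ for $t<a$. Conversely, if $V\le M$ on a ball $B$, then $V\le(V(v)+M)/2$ on $(v+B)/2$. So $\mathsf Ee^{t|N|^2}\ge c'e^{t|v|^2/8-V(v)/2}$, with $c'>0$ independent of $v$.

## III. Proof

*Proof (Theorem 1):* We reduce (9) to a quadratic inequality, split the SNR axis into octaves, and show that distant octaves are almost orthogonal. The four lemmas used are proved at the end of the section.

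The letters $c,C$ denote positive constants that depend only on $a,b,L$ and may change from line to line. We write $N'$ for an independent copy of $N$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Given a prior $\mu$ and a bounded function $h$, let $X\sim\mu$ and set

$$\Xi(y)=\operatorname{Cov}(h(X),X\mid Y=y),\qquad \Theta(y)=\sup_g\operatorname{Cov}(h(X),g(X)\mid Y=y). \tag{12}$$

**Lemma 1:** Consider any channel from $X$ to $Y$ whose posteriors under $P$ and $Q$ have finite means. For $0<\lambda<1$, let the subscript $\lambda$ refer to the prior $\mu=\lambda P+(1-\lambda)Q$ and the bounded function $h=d(P-Q)/d\mu$. Then

$$D(P\|Q)=\int_0^1(1-\lambda)\operatorname{Var}_\lambda h(X)\,d\lambda, \tag{13}$$

$$\tfrac12\,\mathsf E\,W_1^2(P^Y,Q^Y)=\int_0^1(1-\lambda)\,\mathsf E_\lambda\Theta^2(Y)\,d\lambda, \tag{14}$$

$$\tfrac12\,\mathsf E\,\big|\mathsf E_P[X|Y]-\mathsf E_Q[X|Y]\big|^2=\int_0^1(1-\lambda)\,\mathsf E_\lambda|\Xi(Y)|^2\,d\lambda. \tag{15}$$

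Identity (13) is well known; see, e.g., [16]. The next lemma collects all that we use about the noise. Put $\omega(v)=1+V(v)/n$.

**Lemma 2:** Admissible noise satisfies

$$|v|^2\le Cn\,\omega(v),\qquad \mathsf Ee^{c\,\omega(N)}\le C, \tag{16}$$

and, for $0\le t\le1$ and $V(v),V(w)<\infty$,

$$V((1-t)v+tw)\le(1-t)V(v)+tV(w)+Ct(1-t)|v-w|^2, \tag{17}$$

$$V((1-t)v+tw)\le V(v)+Ctn\,(\omega(v)+\omega(w)). \tag{18}$$

In particular, $\omega(tw)\le C\omega(w)$. Moreover, for $u\in\mathbb R^n$ and $\kappa=Cn\,\omega(w)$, the function $\phi(s)=s^{-\kappa}f(w+su)$ satisfies

$$\phi(s)\ge\phi(2)+c\int_s^2\big(n+|w+tu|^2\big)\,\phi(t)\,\frac{dt}t,\qquad1\le s\le2. \tag{19}$$

Now fix an arbitrary prior $\mu$. Put $s=\sqrt\gamma$, $Y_s=sX+N$ and $q_s(y)=\int f(y-sx)\,d\mu(x)$. Let $\beta(s,y)$ be a bounded measurable function that vanishes where $q_s(y)=0$. For $k\in\mathbb Z$, define

$$S(s,y)=n+\mathsf E\big[|N|^2\,\big|\,Y_s=y\big],\qquad[\beta]_k^2=\int_{2^k}^{2^{k+1}}\mathsf E\,\beta^2(s,Y_s)\,\frac{ds}s. \tag{20}$$

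The function $S$ can be very large near a light atom of $\mu$. The following lemma controls it after integration over an octave.

**Lemma 3:** There are functions $B_k\ge0$ with $\mathsf EB_k^2(X)\le Cn[\beta]_k^2$ such that, for $\mu$-almost every $x$ and every measurable $\eta\ge0$,

$$\int_{2^k}^{2^{k+1}}\mathsf E\Big[\big(|\beta|\sqrt S\big)(s,sx+N)\,\eta(N)\Big]\frac{ds}s\le B_k(x)\,\|\eta(N)\|_4. \tag{21}$$

Next, let $G_{s,y}(x)$ be jointly measurable and $s$-Lipschitz in $x$, with $\mathsf E[G_{s,y}(X)|Y_s=y]=0$. By (16) and $S\ge n$,

$$|G_{s,y}(x)|\le|y-sx|+\mathsf E\big[|N|\,\big|\,Y_s=y\big]\le C\,\omega(y-sx)\sqrt{S(s,y)}. \tag{22}$$

Lemma 3 therefore shows that, for $\mu$-almost every $x$, the integral

$$F_k(x)=\int_{2^k}^{2^{k+1}}\mathsf E\big[\beta(s,sx+N)\,G_{s,sx+N}(x)\big]\frac{ds}s \tag{23}$$

converges absolutely, with the integral of the absolute value at most $CB_k(x)$.

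**Lemma 4:** For all integers $k,l$,

$$\big|\mathsf E[F_k(X)F_l(X)]\big|\le Cn\min\Big\{1,\big(n2^{-|k-l|}\big)^{1/8}\Big\}\,[\beta]_k[\beta]_l. \tag{24}$$

For fixed $k$, the minima in (24) sum over $l$ to at most $C\log(2n)$. Hence, if $\beta$ is supported on finitely many octaves,

$$\mathsf E\Big(\sum_kF_k(X)\Big)^2\le Cn\log(2n)\sum_k[\beta]_k^2. \tag{25}$$

Let $g_1=0,g_2,\dots$ be dense, for locally uniform convergence, among the 1-Lipschitz functions vanishing at the origin. Let $\Theta_m(s,y)$ be the maximum of the covariance in (12) over $g_1,\dots,g_m$, and let $g$ be the first maximizer. Choose

$$G_{s,y}=s\,\big(g-\mathsf E[g(X)|Y_s=y]\big),\qquad\beta=\min\{s\Theta_m,m\}\,1\{2^{-m}\le s<2^m\}.$$

By Fubini's theorem,

$$\sum_k[\beta]_k^2\le\int_0^\infty\mathsf E\big[s\,(\beta\Theta_m)(s,Y_s)\big]\frac{ds}s=\mathsf E\Big[\big(h(X)-\mathsf Eh(X)\big)\sum_kF_k(X)\Big].$$

The Cauchy–Schwarz inequality and (25) give $\sum_k[\beta]_k^2\le Cn\log(2n)\operatorname{Var}h(X)$. As $m\to\infty$, $\beta$ increases to $s\Theta$. Since $d\gamma=2s\,ds$, we obtain

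$$\int_0^\infty\mathsf E\,\Theta^2(Y)\,d\gamma\le K\operatorname{Var}h(X) \tag{26}$$

for every $\mu$ and every bounded $h$. Together with (13) and (14), this proves (9). □

*Proof (Lemma 1):* With $\varphi=dP/dQ$, Taylor's formula reads

$$\varphi\log\varphi-\varphi+1=\int_0^1(1-\lambda)\frac{(\varphi-1)^2}{1+\lambda(\varphi-1)}\,d\lambda.$$

Integration against $Q$ gives (13).

Let $p,q$ be the densities of $Y$ under $P,Q$ with respect to a common measure, and let $r=\lambda p+(1-\lambda)q$. The posterior under $\mu$ is $(\lambda pP^y+(1-\lambda)qQ^y)/r$. Multiplying it by $h$ gives $(pP^y-qQ^y)/r$. Therefore

$$\operatorname{Cov}_\lambda(h(X),g(X)\mid Y=y)=\frac{pq}{r^2}\int g\,d(P^y-Q^y),$$

with both sides zero where $p=0$. Since $P\ll Q$, we have $q>0$ almost everywhere on $\{p>0\}$, and there

$$\int_0^1(1-\lambda)\frac{p^2q^2}{r^3}\,d\lambda=\frac p2.$$

Tonelli's theorem now gives (14) and (15). □

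*Proof (Lemma 2):* For type B, integrating (8) along a ray gives

$$V(v)-V((1-t)v)\ge t\Big(\frac a2|v|^2-2bn\Big),\qquad0\le t\le\tfrac12.$$

Taking $t=\frac12$ proves the first bound in (16). For type A, that bound follows from (7).

Using $V(v)\le L|v|^2/2$ for type B and convexity for type A, we have in both cases $V(v)-V((1-t)v)\ge ctV(v)-Cnt$ wherever $V(v)<\infty$. On the other hand,

$$\mathsf E\,e^{V(N)-V((1-t)N)}\le\int f((1-t)v)\,dv=(1-t)^{-n}.$$

Taking $t=1/(2n)$ proves the second bound in (16).

Inequality (17) holds because either $V$ or $V+L|\cdot|^2/2$ is convex. Inequality (18) follows from (16) and (17).

For (19), put $v=w+su$. We claim that, for almost every $s>0$ with $V(v)<\infty$,

$$s\frac d{ds}V(w+su)\ge c\,(n+|v|^2)-\kappa.$$

For type A, the left side is at least $V(v)-V(w)$, and (7) applies. For type B, it equals $\nabla V(v)\cdot(v-w)\ge a|v|^2-bn-L|v||w|$, and (16) applies to $w$.

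Thus $-s\phi'\ge c(n+|v|^2)\phi$ almost everywhere. The function $\phi$ is locally Lipschitz in the interior of the interval where it is positive. If that interval ends, which can happen only for type A, convexity allows only downward jumps of $\phi$ at its endpoint. So $\phi$ is nonincreasing, and (19) follows. □

*Proof (Lemma 3):* Replacing $X$ by $2^kX$, we may assume $k=0$. Let $\theta=\delta/n$, where $\delta\le1/8$ is a constant small enough for (16) to bound the exponential moments below. The constants multiplying $\delta$ in exponents do not depend on $\delta$.

*Step 1: integration along a ray.* Fix $x,w$ with $f(w)>0$ and $q_2(2x+w)>0$. Almost every value of $(X,N)$ is such a pair. Put $Z(s)=s^{-\kappa}q_s(sx+w)$. Applying (19) with $u=x-x'$ and integrating against $\mu(dx')$ gives

$$Z(s)\ge\underline Z(s):=Z(2)+c\int_s^2Z(t)\,S(t,tx+w)\,\frac{dt}t.$$

Consequently,

$$c\int_1^2Z^{-\theta}S\,\frac{ds}s\le\int_1^2(-\underline Z')\,\underline Z^{-1-\theta}\,ds\le\frac{Z(2)^{-\theta}}\theta,$$

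and hence

$$\int_1^2\frac{S(s,sx+w)}{q_s(sx+w)^{\theta}}\,\frac{ds}s\le\frac{Cn\,e^{C\delta\omega(w)}}{q_2(2x+w)^{\theta}}. \tag{27}$$

*Step 2: a weight from a second observation.* Let $\rho(z)=\int f(v+z)f(v)\,dv$, the density of $N-N'$. By (18),

$$\rho\Big(\frac{w-w'}2\Big)=2^{-n}\int f\Big(\frac{v+w}2\Big)f\Big(\frac{v+w'}2\Big)dv\ge2^{-n}f(0)\,e^{-Cn(\omega(w)+\omega(w'))}\,\mathsf Ee^{-Cn\omega(N)}.$$

The last expectation is at least $e^{-Cn}$, by Jensen's inequality and (16).

Let $Y'=2X+N'$ and $k_s(y,y')=(s/4)^n\rho(y/2-sy'/4)$, which is a probability density in $y'$. Since $Y_s/2-sY'/4=(N-\frac s2N')/2$, we get, for $1\le s\le2$,

$$k_s(Y_s,Y')\ge f(0)\,e^{-Cn(\omega(N)+\omega(N'))}. \tag{28}$$

Define

$$\Lambda_s=\frac{q_s(Y_s)\,k_s(Y_s,Y')}{f(0)\,q_2(Y')},\qquad U_s(x,w)=1+\mathsf E[\Lambda_s\mid X=x,N=w].$$

The joint density of $(Y_s,Y')$ is $\int f(y-sx)f(y'-2x)\,d\mu(x)\le f(0)\,q_2(y')$. Therefore $\mathsf E[\Lambda_s|Y_s]\le1$, and

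$$\mathsf E[U_s(X,N)\mid Y_s]\le2. \tag{29}$$

Let $M(x)=\|q_2(2x+N')^{-\theta}\|_4$, which is positive. Condition on $X=x$ and $N=w$, and take norms over $N'$. By (28), Hölder's inequality and $\Lambda_s^{8\theta}\le1+\Lambda_s$,

$$q_s(sx+w)^\theta M(x)\le e^{C\delta\omega(w)}\,\|\Lambda_s^\theta\|_8\,\|e^{C\delta\omega(N')}\|_8\le Ce^{C\delta\omega(w)}\,U_s(x,w). \tag{30}$$

In particular, $M(x)<\infty$ for $\mu$-almost every $x$.

*Step 3: conclusion.* By (27) and (30),

$$J(x,w):=\int_1^2\frac{S(s,sx+w)}{U_s(x,w)}\,\frac{ds}s\le Cn\,e^{C\delta\omega(w)}\,\frac{q_2(2x+w)^{-\theta}}{M(x)}.$$

At $w=N$, the last fraction has $L^4$ norm one. So $\|J(x,N)\|_2\le Cn$. By the Cauchy–Schwarz inequality, the square of the left side of (21) is at most

$$\mathsf E\big[J(x,N)\,\eta^2(N)\big]\int_1^2\mathsf E\big[\beta^2(s,sx+N)\,U_s(x,N)\big]\frac{ds}s.$$

The first factor is at most $Cn\|\eta(N)\|_4^2$. Take $B_0^2(x)$ to be $Cn$ times the second factor. The bound on $\mathsf EB_0^2(X)$ follows from (29). □

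*Proof (Lemma 4):* By symmetry and scaling, we may assume $k=0$ and $l\ge0$. Put $\epsilon=2^{1-l}$. The bounds $|F_k|\le CB_k$ prove (24) when $\epsilon n$ exceeds any fixed positive constant. We may therefore assume that $\epsilon n$ is small.

The plan is to approximate $F_0(X)$ by a function of the high-SNR observation $Y_s$. For this purpose we imitate the low-SNR observation $rX+N'$ by $(r/s)Y_s+(1-\epsilon)N'$.

*Step 1: the imitated noise is close to the true noise.* Let $f(w)>0$ and $0\le t\le1$. The set $\{f>0\}$ is convex and contains the origin. Hence the law of $(1-\epsilon)N'+\epsilon tw$ has, with respect to the law of $N'$, the density

$$\ell_t(v,w)=\frac{f(v_t)}{(1-\epsilon)^nf(v)},\qquad v_t=\frac{v-\epsilon tw}{1-\epsilon}.$$

Let $\tau=C\epsilon n(\omega(v)+\omega(w))$, with $C$ large enough. We claim that

$$e^{-\tau}\min\{\ell_0,\ell_1\}\le\ell_t\le e^\tau. \tag{31}$$

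If $V(v_t)\ge V(v)$, the upper bound follows from $(1-\epsilon)^{-n}\le e^{2\epsilon n}$. Otherwise $\omega(v_t)\le\omega(v)$, and we also apply (18) to $v=(1-\epsilon)v_t+\epsilon tw$. For the lower bound, apply (17) to $v_t=(1-t)v_0+tv_1$, noting that $|v_0-v_1|^2\le4\epsilon^2|w|^2\le C\epsilon n\,\omega(w)$.

It follows from (31) that

$$\sup_{0\le t\le1}|\ell_t-1|\le\Delta(v,w):=e^\tau-1+(1-\ell_0)_++(1-\ell_1)_+.$$

Evaluate these functions at $(v,w)=(N',N)$. By (16), $\|e^\tau-1\|_8\le C\epsilon n$. Since $\mathsf E\ell_i=1$ for $i=0,1$,

$$\mathsf E(1-\ell_i)_+^8\le\mathsf E(1-\ell_i)_+=\mathsf E(\ell_i-1)_+\le C\epsilon n.$$

Thus $\|\Delta\|_8\le C(\epsilon n)^{1/8}$. By Hölder's inequality, the function $\eta(v,w)=\omega(v)\Delta+\epsilon\,\omega(w)(1+\Delta)$ satisfies

$$\|\omega(N)\,\eta(N',N)\|_4\le C(\epsilon n)^{1/8}. \tag{32}$$

*Step 2: approximation of $F_0$.* For $2^l\le s\le2^{l+1}$, define

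$$\tilde F(s,z)=\int_1^2\!\!\int\beta(r,y)\,G_{r,y}(z/s)\,f\Big(\frac{y-rz/s}{1-\epsilon}\Big)\frac{dy}{(1-\epsilon)^n}\,\frac{dr}r.$$

Substituting $z=sx+w$ and $y=rx+v$, and writing $t=r/(s\epsilon)\le1$, gives

$$\tilde F(s,sx+w)=\int_1^2\mathsf E\big[\beta(r,rx+N')\,G_{r,rx+N'}(x+w/s)\,\ell_t(N',w)\big]\frac{dr}r.$$

By the Lipschitz property of $G$, (16) and (22), we have at $y=rx+v$

$$|G_{r,y}(x+w/s)\,\ell_t-G_{r,y}(x)|\le|G_{r,y}(x)|\,\Delta+\epsilon|w|(1+\Delta)\le C\sqrt{S(r,y)}\,\eta(v,w).$$

Since $\eta$ does not depend on $r$, Lemma 3 applies. It shows that $\tilde F(s,Y_s)$ converges absolutely almost surely, and that

$$|F_0(x)-\tilde F(s,sx+w)|\le CB_0(x)\,\|\eta(N',w)\|_4. \tag{33}$$

*Step 3: cancellation.* Given $Y_s$, the variable $G_{s,Y_s}(X)$ has mean zero. Hence

$$\mathsf E[F_0(X)F_l(X)]=\int_{2^l}^{2^{l+1}}\mathsf E\Big[\big(F_0(X)-\tilde F(s,Y_s)\big)\,\beta(s,Y_s)\,G_{s,Y_s}(X)\Big]\frac{ds}s.$$

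The subtraction is legitimate because the integrals with $F_0$ and with $F_0-\tilde F$ both converge absolutely, by (22), (33) and Lemma 3 for the octave $l$. The same three estimates bound the absolute value of the right side by

$$C\,\mathsf E[B_0(X)B_l(X)]\,\|\omega(N)\,\eta(N',N)\|_4.$$

By (32), this is at most $Cn(\epsilon n)^{1/8}[\beta]_0[\beta]_l$. □

## IV. Converse

*Proof (Theorem 2):* Fix a ball $B$ on which $V$ is bounded. Suppose that $u$ is a unit vector and $I\subset[R,\infty)$ is a bounded interval, and that the values $V(su+z)$, for $(s,z)\in I\times B$, lie in an interval of length $H$. Then there are a number $\lambda$ and a set $A\subset I\times B$ of measure at least $|I||B|/(1+H)$ on which $\lambda\le V(su+z)\le\lambda+1$.

Take $P=\delta_0$ and $Q=(\delta_0+e^{-\lambda}\delta_u)/(1+e^{-\lambda})$, so that $D(P\|Q)\le e^{-\lambda}$. For $(s,z)\in A$, $\gamma=s^2$ and $y=su+z$,

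$$f(y)\ge f(0)e^{-\lambda-1},\qquad Q^y(\{u\})\ge\frac1{1+e^{V(z)}}.$$

Since $\mathcal E(P\|Q)=\int_0^\infty\!\int f(y)\,Q^y(\{u\})^2\,dy\,s\,ds$, it follows that

$$\frac{\mathcal E(P\|Q)}{D(P\|Q)}\ge c'\,\frac{R\,|I|}{1+H}, \tag{34}$$

where $c'>0$ depends only on $f$ and $B$. It remains to make the right side large.

For type A, the failure of (7) provides points $v=4Ru$ with $R\to\infty$ and $V(v)=o(R^2)$. Choose $B$ so that $V$ is bounded on $\{2z:z\in B\}$, and let $I=[R,2R]$. By convexity, $V$ is bounded on $B$, and $0\le V(su+z)\le\frac12V(v)+\frac12V(2z)$ on $I\times B$. So $H=o(R^2)$, and (34) tends to infinity.

For type B, we claim that for every $M\ge1$ there are $R\ge M^2$ and a unit vector $u$ with $|u\cdot\nabla V(Ru)|\le R/M$. Otherwise, by continuity, the radial derivative has constant sign on each ray beyond radius $M^2$. That sign is positive because $V\ge0$. Then (8) holds with $a=1/M$ and some $b$, contrary to assumption.

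Take $I=[R,R+M]$, and let $B$ be the unit ball. On $I\times B$,

$$|V(su+z)-V(Ru)|\le R+LR+\tfrac L2(M+1)^2\le(1+3L)R.$$

So (34) is at least a constant multiple of $M$, which is arbitrary. □

## V. Reverse Inequalities

Admissibility alone does not allow (9) to be reversed. For uniform noise on $[-\frac12,\frac12]$, $P=\delta_0$ and $Q=(1-q)\delta_0+q\delta_1$, we have $\mathcal W(P\|Q)=q^2/6$, whereas $D(P\|Q)\ge q$. With a Lipschitz score, the three quantities are equivalent.

**Theorem 3:** For admissible noise of type B and all $P\ll Q$,

$$D(P\|Q)\le L\,\mathcal W(P\|Q),\qquad D(P\|Q)\le L^2K\,\mathcal E(P\|Q). \tag{35}$$

If $v\mapsto\nabla V(v)-v$ is $\epsilon$-Lipschitz with $0\le\epsilon\le\frac12$, then

$$e^{-\epsilon\sqrt K}\,D(P\|Q)\le\frac12\int_0^\infty\big(\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)\big)\,d\gamma\le e^{\epsilon\sqrt K}\,D(P\|Q), \tag{36}$$

where $K=C_0\,n\log(2n)$ with an absolute constant $C_0$.

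At $\epsilon=0$, (36) is (1). The proof starts from a quadratic version of the correlation formulas in [11], [12], and uses (26) to control the score factor.

*Proof:* Fix $\mu$ and a bounded $h$ with $\mathsf Eh(X)=0$. Let $H(s,y)=\mathsf E[h(X)|Y_s=y]$. The function $(1+|v|)(f(v)+|\nabla f(v)|)$ is bounded, so for $s>0$ we may differentiate under the integral sign:

$$\partial_sq_s=-\nabla\cdot\big(q_s\,\mathsf E[X|Y_s=y]\big),\qquad\partial_s(q_sH)=-\nabla\cdot\big(q_s\,\mathsf E[h(X)X|Y_s=y]\big).$$

It follows that

$$\partial_s(q_sH^2)=2q_s\,\Xi\cdot\nabla H-\nabla\cdot\Psi,\qquad\Psi=q_s\,\mathsf E\big[(2Hh(X)-H^2)X\,\big|\,Y_s=y\big]. \tag{37}$$

Also $\nabla H=s\,\Gamma$, where

$$\Gamma=\operatorname{Cov}\big(h(X),-s^{-1}\nabla V(y-sX)\,\big|\,Y_s=y\big).$$

The second argument is $L$-Lipschitz in $X$. Hence $|\Gamma|\le L\Theta$, and similarly $|\Xi|\le\Theta$. By (26), the first term on the right of (37) is absolutely integrable in $(s,y)$.

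Multiply (37) by $\chi(y/R)$, where $\chi$ is a smooth cutoff equal to 1 for $|y|\le1$ and to 0 for $|y|\ge2$. Integrate over $y$ and over $s\in[s_0,s_1]\subset(0,\infty)$. At each $s$, the contribution of $\Psi$ is at most a constant times

$$\frac1R\,\mathsf E\big[|X|\,1\{R\le|Y_s|\le2R\}\big]\le\frac1s\Big(2\Pr[|Y_s|\ge R]+\frac{\mathsf E|N|}R\Big).$$

This tends to zero boundedly as $R\to\infty$. Thus the increment of $\mathsf EH^2(s,Y_s)$ over $[s_0,s_1]$ is $\int_{s_0}^{s_1}2s\,\mathsf E[\Xi\cdot\Gamma]\,ds$.

As $s\to0$,

$$\mathsf EH^2\le(\sup|h|)^2\iint|f(y-sx)-f(y)|\,dy\,d\mu(x)\to0.$$

As $s\to\infty$, for every bounded continuous $\psi$,

$$\|h(X)-H\|_2\le\|h(X)-\psi(X+N/s)\|_2\to\|h(X)-\psi(X)\|_2.$$

Such functions are dense in $L^2(\mu)$, so $\mathsf EH^2\to\operatorname{Var}h(X)$. We conclude that

$$\operatorname{Var}h(X)=\int_0^\infty\mathsf E[\Xi\cdot\Gamma]\,d\gamma. \tag{38}$$

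Write $d=\operatorname{Var}h(X)$, $e=\int\mathsf E|\Xi|^2d\gamma$ and $w=\int\mathsf E\Theta^2d\gamma$. We have $e\le w\le Kd<\infty$, and (38) gives $d\le L\sqrt{ew}$. Hence $d\le Lw$ and $d\le L^2Ke$. Lemma 1 turns these into (35).

Under the hypothesis of (36), the noise is admissible with $L=\frac32$, $a=\frac12$ and $b=0$, and $|\Gamma-\Xi|\le\epsilon\Theta$. Hence $|d-e|\le\epsilon\sqrt{Kde}$. Either $d=e=0$, or both are positive and

$$|\log(e/d)|\le\big|\sqrt{e/d}-\sqrt{d/e}\big|\le\epsilon\sqrt K.$$

Lemma 1 now gives (36). □

## VI. Repeated Observations

When sample size takes the place of SNR, the observations are nested. For bounded inputs, this yields an explicit constant with no regularity assumption on the channel.

**Theorem 4:** Let $P\ll Q$ be supported in a ball of radius $R$ in $\mathbb R^n$. Let $Y_1,Y_2,\dots$ be conditionally independent given $X$, with values in a standard Borel space. Suppose that a statistic $T$ satisfies, for every input $x$ and every $k$,

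$$\mathsf E[T(Y_k)|X=x]=x,\qquad\mathsf E\big[|T(Y_k)-x|^2\,\big|\,X=x\big]\le\sigma^2.$$

If $P_k,Q_k$ are the posteriors given $Y_1,\dots,Y_k$, then

$$\frac12\sum_{k=0}^\infty\mathsf E\,W_1^2(P_k,Q_k)\le4(\sigma^2+R^2)\,D(P\|Q). \tag{39}$$

Cumulative bounds of this kind for *predictive* distributions follow from the chain rule and go back to Solomonoff [17]. To reach the posterior of $X$, we adapt the standard proof of Hardy's inequality.

*Proof:* Fix a prior $\mu$ on the inputs and a bounded $h$. Let the subscript $k$ denote conditioning on $Y_1,\dots,Y_k$. Put $v_k=\mathsf E_k|X-\mathsf E_kX|^2\le R^2$ and $\kappa=\sigma^2+R^2$.

The estimator $(1-t)\mathsf E_kX+tT(Y_{k+1})$ has conditional MSE at most $(1-t)^2v_k+t^2\sigma^2$. Optimizing over $t$ gives

$$v_k-\mathsf E_kv_{k+1}\ge v_k^2/\kappa. \tag{40}$$

For $0\le k\le m$, let $\tilde g_k$ be the first maximizer of $\operatorname{Cov}_k(h(X),g(X))$ among the functions $g_1,\dots,g_m$ of Section III, and let $\beta_k\ge0$ be the maximum. Define

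$$I_k=\sum_{i\le k}\beta_i,\qquad\Sigma=\sum_{k=0}^m\mathsf E\beta_k^2,\qquad F=\sum_{k=0}^m\beta_k\big(\tilde g_k(X)-\mathsf E_k\tilde g_k(X)\big),$$

with $I_{-1}=0$. Then $\mathsf EF=0$ and $\mathsf E[h(X)F]=\Sigma$.

Every 1-Lipschitz function of $X$ has conditional variance at most $v_k$. So $\operatorname{Cov}_k(\tilde g_i(X),\tilde g_k(X))\le v_k$ for $i\le k$, and

$$\mathsf EF^2\le A:=\sum_{k=0}^m\mathsf E\big[(I_k^2-I_{k-1}^2)\,v_k\big]\le2\sum_{k=0}^m\mathsf E[\beta_kI_kv_k].$$

Summation by parts and (40) give

$$A\ge\sum_{k=0}^m\mathsf E\big[I_k^2(v_k-v_{k+1})\big]\ge\frac1\kappa\sum_{k=0}^m\mathsf E[I_k^2v_k^2].$$

By the Cauchy–Schwarz inequality, $A\le2\sqrt{\kappa A\Sigma}$, so $A\le4\kappa\Sigma$. Since $\Sigma^2\le A\operatorname{Var}h(X)$, we get $\Sigma\le4\kappa\operatorname{Var}h(X)$. Letting $m\to\infty$,

$$\sum_{k=0}^\infty\mathsf E\,\Theta^2(Y_1,\dots,Y_k)\le4(\sigma^2+R^2)\operatorname{Var}h(X). \tag{41}$$

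Lemma 1 turns this into (39). □

## VII. Gaussian Noise

In the setting of [1], the logarithm in (9) can be removed, but the factor $n$ cannot.

**Theorem 5:** For standard Gaussian noise on $\mathbb R^n$ and all $P\ll Q$,

$$D(P\|Q)\le\mathcal W(P\|Q)\le4n\,D(P\|Q). \tag{42}$$

For all large $n$, there are $P,Q$ with $0<D(P\|Q)\le\log2$ and $\mathcal W(P\|Q)\ge\frac n{120}D(P\|Q)$.

*Proof:* The left inequality is (35) with $L=1$.

For the right inequality, first let $\mu$ be supported in a ball of radius $R$, and let $\varphi(\gamma)=\mathsf E\Theta^2(Y)$ at SNR $\gamma$. For fixed $y$, the function $q_s(y)\Theta^2(y)$ is a supremum of continuous functions of $s$. So $\varphi$ is lower semicontinuous, by Fatou's lemma.

A sample of $k$ conditionally independent observations at SNR $\tau$ is equivalent to one observation at SNR $k\tau$. Hence (41), with $\sigma^2=n/\tau$, gives

$$\int_0^\infty\varphi\big(\tau\lceil\gamma/\tau\rceil\big)\,d\gamma\le4(n+\tau R^2)\operatorname{Var}h(X).$$

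Letting $\tau\to0$ and using Fatou's lemma yields (26) with $K=4n$.

For general $\mu$, condition on $|X|\le R$ and let $R\to\infty$. The output density, the variance of $h(X)$ and each covariance in (12) converge, so Fatou's lemma applies once more. Lemma 1 then gives (42).

For the example, let $U$ be uniform on $\{-1,1\}^n$. Let $P$ be the empirical distribution of $M=\lceil e^{n/10}\rceil$ independent draws from $U$. Relative to the output density under $U$, the output density given $x$ is $\prod_i(1+x_i\tanh(\sqrt\gamma y_i))$. Since $\tanh^2t\le t^2$, the expected $\chi^2$-divergence between the outputs under $P$ and $U$ is at most

$$M^{-1}\big(1+\gamma(1+\gamma)\big)^n.$$

This tends to zero at $\gamma=1/20$. Fix draws for which the divergence does not exceed this bound. By data processing, the two output laws are $o(1)$ apart in total variation, uniformly over $\gamma\le1/20$.

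Let $Q=(P+U)/2$, so that $0<D(P\|Q)\le\log2$ for large $n$. Let $g$ be the distance to the support of $P$; on the cube, $0\le g\le2\sqrt n$. By Hoeffding's inequality, $U(g<\sqrt n)\le Me^{-n/8}\to0$. Therefore, uniformly over $\gamma\le1/20$,

$$\mathsf E\,W_1(P^Y,Q^Y)\ge\mathsf E\int g\,dQ^Y\ge\int g\,dQ-o(\sqrt n)\ge\Big(\frac12-o(1)\Big)\sqrt n.$$

Hence $\mathcal W(P\|Q)\ge(1-o(1))\,n/160$. The claim follows because $160\log2<120$. □

## VIII. Conclusion

Formula (1) identifies relative entropy with the accumulated cost of a wrong prior, for quadratic loss in Gaussian noise. Up to a constant factor, the same quantity bounds the accumulated squared Wasserstein error of the entire posterior. Among log-concave noises, this holds exactly for the sub-Gaussian ones. Among noises with Lipschitz score, it holds exactly for the dissipative ones, and then relative entropy, integrated excess MSE and integrated posterior error are all equivalent.

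By Theorem 5, the dimension dependence of the bound on $\mathcal W$ in Theorem 1 is optimal up to the factor $\log(2n)$. We do not know whether that factor is needed for non-Gaussian noise, nor the best numerical constant in (42).
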